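# ProtoScan: Provable Dataset Reconstruction from Prototypes across Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-based federated learning exchanges class means of learned embeddings in place of model updates. It is considered private because a mean cannot be inverted and the local models are never disclosed. We prove that neither fact protects the data. Our attack, `ProtoScan`, is run by one dishonest participant who sees only the aggregated prototypes and knows no weight of any model. In polynomial time it separates the clients and recovers the labels and the full kernel matrix of every local dataset. Given one hyperparameter per client, this determines the training points up to an orthogonal map. The guarantee holds for worst-case separated data and mini-batch SGD with polynomially small learning rates. It covers any mixture of fully trained wide ReLU networks and ReLU layers of arbitrary width on frozen features. We also show that no attack can remove the orthogonal ambiguity, and that the same ambiguity limits collaboration. On a Gaussian task, a client needs a number of its own samples linear in the dimension, however large the federation is.

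## Introduction

Federated learning (FL) aims to give each client the benefit of the others' data without disclosing those data. When architectures differ, parameters cannot be averaged. `FedProto` (Tan et al. 2022) instead averages one prototype per class and pulls every local embedding toward these averages.

Tan et al. give two reasons why this should be private: averaging loses the individual samples, and an attacker has no model to invert. Both reasons look strong. Existing provable attacks on FL observe gradients at weights that the attacker knows or chooses. An attacker on `FedProto` sees a few numbers per class, summed over unknown samples and unknown networks.

However, the global prototypes are also regression targets, so whoever shifts them moves the hidden weights. Suppose that one embedding coordinate is shifted slowly. The samples then cross the threshold of its ReLU one at a time, and each crossing leaves a kink in the aggregate. Slow motion can be undone. A single coarse step across a kink leaves behind a multiple of *one sample's* gradient. That residue displaces the other kinks, and the displacements reveal inner products between samples.

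The difficulty is stability. The attacker cannot reset the models, so errors could compound over the many crossings. We find coordinates in which slow motion is conserved and errors only add up.

Our contributions are as follows.

- We give a polynomial-time algorithm that recovers a labelled Gram matrix from the class sums of a single ReLU unit, with unknown state and adversarial errors (Theorem 1).
- We deduce that one participant can reconstruct all local datasets in `FedProto` up to orthogonal maps, even under secure aggregation (Theorem 2 and Corollary 1). To our knowledge, this is the first guarantee for recovering individual samples from prototypes.
- We show that the remaining ambiguity is unavoidable, and that it prevents clients from pooling their samples under every server rule (Theorem 3).

## Related Work

### Reconstruction Attacks

Wang, Lee, and Lei (2023) provably recover a batch from a gradient at known weights. Fowl et al. (2022) and Diana et al. (2025) let the server choose the weights so that ReLU thresholds isolate samples. The hyperplane sweep of Diana et al. is the closest precedent for ours. It sets the hyperplanes directly and reads full gradients, and neither is possible here.

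Carlini, Jagielski, and Mironov (2020) read parameters from ReLU kinks by querying a fixed network at chosen inputs. The idea of steering an unknown client network through its loss appears in the attack of Pasquini, Ateniese, and Bernaschi (2021) on split learning. That attack is empirical and uses per-sample embeddings and auxiliary data.

### Prototype Learning

Privacy audits of prototype methods typically search for an input whose embedding matches a prototype (Chennoufi et al. 2025; Wang et al. 2026). This requires the encoder and targets a class representative. Park et al. (2026) observe that uploaded latent codes cannot distinguish inputs related by an isometry.

Our lower bound adapts the equivariance method of Ng (2004) and Li, Zhang, and Arora (2021). The point specific to prototypes is that each client can be rotated separately. For deep models we use the neural tangent kernel (Jacot, Gabriel, and Hongler 2018; Arora et al. 2019) and a standard stability argument in the style of Allen-Zhu, Li, and Song (2019).

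## Problem Setting

### Heterogeneous Federated Learning Setting

There are $m$ honest clients with datasets $D_i$. Together they hold $n$ points in $K$ classes, with $n^{(j)}$ points in class $j$. Write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Client $i$ has a ReLU embedding $f_i(\phi_i;x)=z_i(\phi_i;x)^+\in\mathbb R^p$, followed by arbitrary decision layers.

In each round, client $i$ runs $E_i$ epochs of SGD with learning rate $\eta_i$. Its batch size $b_i$ divides $|D_i|$, and the batches are formed and ordered arbitrarily. The loss is the batch average of
$$\mathcal L_S(x,y)+\lambda_i\|f_i(\phi_i;x)-\bar C^{(y)}\|_2^2, \tag{1}$$
where $\mathcal L_S$ is the supervised loss. This is the form given in the convergence appendix of Tan et al. The server then broadcasts
$$\bar C^{(j)}=\frac1{n^{(j)}}\sum_i\sum_{(x,j)\in D_i}f_i(\phi_i;x). \tag{2}$$

### Attack Setting

The attacker knows the totals $n^{(j)}$ and observes (2). It can replace the broadcast by $\alpha_j\bar C^{(j)}+U$, where $\alpha_j\in(0,1]$ is fixed and $U$ is an offset of its choice. All clients receive the same broadcast.

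A dishonest server has this power even under secure aggregation. So does one extra client facing an honest server. It declares one sample of each class, reports $(n^{(j)}+1)U$, and recovers (2) from the broadcast.

## Methodology

### Gated Process

We first describe the effect of offsets on one embedding coordinate. There are $n$ points with labels $y_a$, partitioned into *blocks*, one per client. An unknown positive semidefinite matrix $G$ has entries in $[\gamma,1]$ within blocks and $0$ between blocks. It may be singular.

The unknown state $z\in\mathbb R^n$ lists the preactivations. Point $a$ is *active* if $z_a>0$. A block is *live* if it has an active point, and *dead* otherwise.

The attacker makes *moves* $u\in[-1,1]$. In a move, block $i$ processes a sequence of batches that contains each of its points exactly $E_i$ times. A batch $\mathcal B$ performs
$$z\leftarrow z+\frac u{E_i}\sum_{c\in\mathcal B:\ z_c>0}G_{\cdot c}. \tag{3}$$
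Errors may be added to $z$ at any time, with sup norms totalling at most $\delta$ per move. After each move the attacker reads $\sum_{a:\,y_a=j}z_a^+$ for every $j$, with error at most $\delta$. Errors and batches may depend on anything except the attacker's future random choices. The *clock* $t$ is the sum of the moves so far.

### Kink Times

For $\tau\in\mathbb R^n$ define
$$Z_a(t,\tau)=\sum_cG_{ac}\big[\max(t,\tau_c)-\max(\tau_a,\tau_c)\big]. \tag{4}$$
This is the path under infinitesimal moves on which point $a$ switches on at time $\tau_a$. By Lemma 1, the state of a live block equals $Z(t,\tau)$ for a unique $\tau$ with $\min\tau<t$. We call its entries the *kink times*.

The initial state is **$\Delta$-regular** if two conditions hold:

- The kink times of all live blocks, together with $0$, lie in $[-1/\Delta,1/\Delta]$ and are pairwise at least $\Delta$ apart.
- Every point of a dead block has $z_a\le-\Delta$.

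Number the points of live blocks by increasing kink time, and call the first point of each block its *root*. Put
$$B_k=\sum_{c<k}G_{kc},\qquad A_k=B_k+G_{kk},\qquad J_k=A_k+B_k .$$
The ideal total reading is the *profile*
$$P(t)=\sum_aZ_a(t,\tau)^+=\sum_kJ_k\,(t-\tau_k)^+ . \tag{5}$$
The slope of its class-$j$ part jumps at $\tau_k$ by
$$\sum_{a<k:\ y_a=j}G_{ak}+\mathbf 1[y_k=j]\,A_k . \tag{6}$$
Thus class $y_k$ has the largest jump, by a margin of at least $\gamma$.

### Scanning and Probing

Let $N\ge2$ bound $n$, $K$, all $E_i$, $1/\gamma$ and $1/\Delta$. We may take $\gamma=\Delta=1/N$. Set $\ell=\Delta/20$ and $T=N+1$, and choose inverse-polynomial scales $h\ll s\ll\ell$.

To *walk* to a clock value, move toward it with independent step sizes uniform in $[h/2,h]$, until within $h$ of it.

Each discovered kink $k$ gets a window with centre $t_k$. To *survey* the window, take readings at $t_k\pm2\ell$ and $t_k\pm3\ell$. They estimate the lines on both sides of the kink, and hence its slope jump and position $\hat\tau_k$.

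**Algorithm 1: `ProtoScan`**

Walk to $T$. Then repeat the following stage.

1. **Detect.** Walk down the grid $T-\ell\mathbb Z$, taking a reading at each grid point. Stop when three consecutive total readings of this descent have second difference at least $\gamma\ell/4$. Open a window $k$ centred at the middle one of these grid points. If the clock passes $-T$ first, decode and finish.
2. **Label.** Continue down to $t_k-3\ell$. From this descent, estimate $J_k$ and obtain $y_k$ by (6).
3. **Scan.** Walk up to $T$. Walk back to $t_k-3\ell$, surveying all open windows.
4. **Close.** If the slope jump in window $k$ is now below $\gamma/2$, declare $k$ a root. Its block consists of all open windows whose jumps are below $\gamma/2$. Close them and end the stage.
5. **Probe.** Otherwise, walk to $\hat\tau_k-s+s/(2N)$, make the single move $u=s$, and scan again. Record how far the profile has dropped at $t_k\pm2\ell$ and how far each higher kink has shifted.

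Decoding takes one triangular matrix inversion per block and is given in the Appendix.

### Recovery Analysis

**Theorem 1 (Decoding one unit).** *There is an absolute constant $C$ with the following property. Suppose that the initial state is $\Delta$-regular and $\delta\le N^{-C}$. Then `ProtoScan`, given only $N$, uses at most $N^C$ moves and arithmetic operations. With probability at least $1-1/N$, it outputs the initially live blocks, the labels of their points, and their entries of $G$ within $1/N$, up to the numbering of the points.*

To apply this to `FedProto`, fix constants $L$ and $C_0$, and let $N$ exceed a sufficiently large constant.

**Assumption 1 (Local models).** The clients are initialized independently. Each has one of two types.

- **(a) One trained layer of any width.** Here $z_i(x)=W(\psi_i(x),1)$, where $\psi_i$ is any fixed map, such as the identity or a private frozen backbone. The entries of $W$ are i.i.d. $\mathcal N(0,\sigma_i^2)$. The client's *points* are the features $\psi_i(x)$ of its training inputs, and they have norm at most $1/2$. Its kernel is $\Theta_i(x,x')=1+\langle\psi_i(x),\psi_i(x')\rangle$.
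- **(b) A fully trained deep network.** Here $x^0=x$, $x^l=\sqrt{2/M_i}\,(W^lx^{l-1})^+\in\mathbb R^{M_i}$ for $1\le l\le L_i\le L$, and $z_i=W^{L_i+1}x^{L_i}$. All weights are i.i.d. $\mathcal N(0,1)$. The client's *points* are its training inputs, which are unit vectors with nonnegative inner products. Its kernel $\Theta_i$ is the neural tangent kernel (7).

Within each client, the points are pairwise at least $1/N$ apart.

**Assumption 2 (Polynomial size).** For a known $\eta>0$, the quantities $n$, $K$, $p$, $E_i$, $\sigma_i^{\pm1}$, $\lambda_i^{\pm1}$, $(\eta_i/\eta)^{\pm1}$ and the norms of the initial global prototypes are at most $N$.

**Assumption 3 (Gradient growth).** With probability at least $1-1/N$ over initialization, for every $R$, all supervised mini-batch gradients within distance $R$ of the initial parameters have norm at most $(N(1+R))^{C_0}$.

Put $\kappa_i=E_i\lambda_i\eta_i/(b_i\eta)$.

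**Theorem 2 (Reconstruction from aggregated prototypes).** *Let Assumptions 1 to 3 hold. There is $C=C(L,C_0)$ such that the following is true whenever $\eta\le N^{-C}$ and all clients of type (b) have $M_i\ge N^C$.*

*An attacker who knows $N$, $\eta$ and the class totals perturbs $r\le p$ prototype coordinates during the first $N^C$ rounds. It outputs a list in polynomial time. With probability at least $1-2/N-m2^{-r}$, every entry of the list describes an honest client, and every honest client appears. An entry for client $i$ consists of all its labels, in some order, and a matrix $\hat\Theta$ with*
$$\max_{a,c}\big|\hat\Theta_{ac}/\kappa_i-\Theta_i(x_a,x_c)\big|\le1/N .$$

In particular, $O(\log m)$ coordinates expose the whole federation with high constant probability. The number of points may exceed both the input dimension and the prototype dimension.

**Corollary 1 (Recovery of the points).** *After increasing $C$, the following holds with the same probability. Given $\kappa_i$ for a client of type (a), or $L_i$ for a client of type (b), the attacker recovers all its points within $1/N$, up to one linear isometry. Suppose it can also identify in its output some known points that span the ambient space, with least singular value at least $1/N$. Then it recovers all the client's points themselves within $1/N$.*

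The next result needs none of Assumptions 1 to 3.

**Theorem 3 (What prototypes cannot carry).** *Suppose that each model accesses its input only through $Wx$, where $W$ is initialized with i.i.d. centred Gaussian entries, independently of everything else, and is trained by SGD. Allow any number of clients and rounds, any prototype dimension, and any server rule based on the local prototypes.*

1. *Applying a separate orthogonal map to each client's inputs does not change the law of the transcript.*
2. *Let all clients draw i.i.d. samples with $y$ uniform in $\{\pm1\}$ and $x\sim\mathcal N(y\mu,I_d)$, where $\|\mu\|\ge1$. Consider a client with $n_1$ samples that predicts from $Wx$, its other parameters and the transcript. Its expected test error is at least*
$$\tfrac12-\|\mu\|^2\sqrt{2n_1/d}.$$

All proofs are in the Appendix.

## Discussion

### Knowledge Transfer

In Theorem 3, one round of averaging the *raw* class means gives an error that tends to the Bayes error as $m\to\infty$. Averaging *learned* class means leaves the error near $1/2$ whenever $n_1\ll d/\|\mu\|^4$. Prototypes can therefore reveal the entire internal geometry of a dataset while omitting its orientation, which is what this task requires.

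### Communication Efficiency

Short messages do not limit the total leakage. Each attacked coordinate supplies $K$ numbers per round. Theorem 1 tolerates inverse-polynomial reading errors, so $O(\log N)$ bits per number suffice.

### Privacy Preserving

Averaging, hidden models and secure aggregation do not give a privacy guarantee, even in combination. Our result does have limits. The exponents are large, and we claim no practical attack at customary learning rates. The attack starts at initialization and assumes plain SGD with full participation. Its offsets scale as $1/\eta$, so clients that reject large prototypes fall outside the theorem. Passive attackers and bounded offsets remain open.

## Conclusion

For the models and small learning rates studied here, an active participant can extract every local dataset from prototype exchange, up to an orthogonal map, in polynomial time. The orthogonal map cannot be learned from the transcript. That obstruction also prevents the clients from pooling samples on a simple task.

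## Appendix: Recovery Analysis for `ProtoScan`

### Additional Notation

Take $s=N^{-C_1}$, $h=N^{-C_2}$, $\theta=N^{-C_3}$ and $\delta\le N^{-C_4}$, with each exponent sufficiently large in terms of the previous ones. We write $O^*(x)$ for a quantity bounded by $N^Cx$, where $C$ does not depend on $C_1,\dots,C_4$. We abort the algorithm if it opens more than $N$ windows. It therefore makes $O(N)$ monotone walks and $O^*(1/h)$ moves.

Let $\tau^0$ be the initial kink times. An initially live block with root $k$ is *tracked* until the clock first falls below $\tau_k^0+5\ell$. While it is tracked, we recompute its kink times after each move. Afterwards we freeze them. Lemmas 2 to 4 assume the invariant
$$\|\tau-\tau^0\|_\infty\le\ell/4, \tag{I}$$
which preserves the order of the kinks. We verify (I) in the proof of Theorem 1.

For deep networks, let $\mathsf k(\rho)=\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi$. The tangent kernel of unit inputs with inner product $\rho$ is $\Theta^{L_i}$, where
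$$\Sigma^0=\Theta^0=\rho,\qquad \Sigma^l=\mathsf k(\Sigma^{l-1}),\qquad \Theta^l=\Sigma^l+\mathsf k'(\Sigma^{l-1})\,\Theta^{l-1}. \tag{7}$$
On $[0,1]$ both $\mathsf k$ and $\mathsf k'$ increase, with ranges $[1/\pi,1]$ and $[1/2,1]$. Hence $\Theta^{L_i}$ takes values in $[1/\pi,L+1]$ and increases with slope at least $2^{-L}$.

### Key Lemmas

**Lemma 1 (Stable coordinates).** *For one block and any $t$, the map $\tau\mapsto Z(t,\tau)$ is a bijection from $\{\min\tau<t\}$ onto $\{\max z>0\}$. The number $Z_a(t,\tau)$ has the sign of $t-\tau_a$, and*
$$\gamma|t-\tau_a|\le|Z_a(t,\tau)|\le n|t-\tau_a| .$$
*The inverse map is $5n/\gamma^2$-Lipschitz in the sup norm.*

*Proof.* The function $Z_a(\cdot,\tau)$ vanishes at $\tau_a$ and has slope in $[\gamma,n]$ beyond $\min\tau$. This gives the sign and the two inequalities.

By translation, take $t=0$. Then $z=Z(0,\tau)$ reads
$$z_a^+=\sum_cG_{ac}\min(\tau_a^-,\tau_c^-),\qquad z_a^-=\sum_cG_{ac}(\tau_a^+-\tau_c^+)^+ . \tag{8}$$

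Let $\max z>0$. Starting from $z$, flow with velocity $-\sum_{c\text{ active}}G_{\cdot c}$. No coordinate increases, and each active coordinate reaches zero at a finite time $\tau_a^-$. Starting again from $z$, flow with velocity $+\sum_{c\text{ active}}G_{\cdot c}$. Each inactive coordinate reaches zero at a finite time $\tau_a^+$. Integrating the two flows gives (8), so the map is onto.

Now let $\tau,\tau'$ correspond to $z,z'$, and put $e=\|z-z'\|_\infty$.

*Positive parts.* Let $D_a=\tau_a^+-\tau_a'^+$. If $\tau_a^+=0$, then $D_a\le0$. Otherwise $S=\{c:\tau_c^+<\tau_a^+\}$ is nonempty, and (8) gives
$$\sum_{c\in S}G_{ac}(D_a-D_c)\le z_a^--z_a'^-\le e .$$
So $D_a\le\max_{c\in S}D_c+e/\gamma$. Induction along the order of $\tau^+$ and symmetry give $|D_a|\le ne/\gamma$.

*Negative parts.* Write $G_{ac}=\langle\xi_a,\xi_c\rangle$ with $\|\xi_a\|\le1$. For $r\ge0$ put
$$w(r)=-\sum_c\xi_c\min(r,\tau_c^-),\qquad \zeta_a(r)=z_a^++\langle\xi_a,w(r)\rangle .$$
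By (8), $\zeta_a(r)\ge\gamma(\tau_a^--r)$ for $r\le\tau_a^-$, and $\zeta_a(r)\le0$ for $r\ge\tau_a^-$. Thus $\chi_a:=\mathbf 1[r<\tau_a^-]$ equals $\mathbf 1[\zeta_a>0]$. With the same definitions for $\tau'$, it follows that $(\chi_a-\chi_a')(\zeta_a-\zeta_a')\ge0$. Hence
$$\frac{d}{dr}\frac{\|w-w'\|^2}2=-\sum_a(\chi_a-\chi_a')\langle\xi_a,w-w'\rangle\le e\sum_a|\chi_a-\chi_a'| .$$
With $X=\|\tau^--\tau'^-\|_\infty$, integration gives $\|w-w'\|^2\le2neX$. By symmetry, assume that $\tau_a^--\tau_a'^-=X$ for some $a$. At $r=\tau_a'^-$,
$$\gamma X\le\zeta_a-\zeta_a'\le e+\sqrt{2neX}\le e+\gamma X/2+ne/\gamma .$$
So $X\le4ne/\gamma^2$. Adding the two bounds proves the Lipschitz estimate, and with it injectivity. ∎

**Lemma 2 (Walks preserve kinks).** *During a monotone walk, the kink times of a tracked block change by $O^*(h)$. Its state stays within $O^*(h)$ of $Z(t,\tau)$, where $\tau$ is taken at the start of the walk.*

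*Proof.* The root stays active. Each move $u$ therefore changes every $z_a$ in the block by at least $\gamma|u|-\delta\ge\gamma h/4$, in the direction of the walk. So only $O^*(1)$ moves start with some $|z_a|\le2nh$. Such a move takes $Z(t,\tau)$ to within $2nh+\delta$ of $Z(t+u,\tau)$.

In every other move no sign changes, and all kinks are more than $2h$ from the clock. The new state is then within $\delta$ of $Z(t+u,\tau)$.

Apply Lemma 1 to each move and add the changes. The total is $O^*(h+\delta/h)=O^*(h)$. The second claim follows because $Z$ is $2n$-Lipschitz in $\tau$. ∎

**Lemma 3 (Crossing a root).** *With probability $1-O^*(\theta/h^2)$, the following holds whenever the tracking of a block with root $k$ ends during a downward walk. For the rest of that walk, the block's readings agree with its profile within $O^*(h)$. If the walk reaches $\tau_k-\ell$, the block dies and stays dead. Initially dead blocks also stay dead.*

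*Proof.* When tracking ends, $z_k=G_{kk}(t-\tau_k)\ge\gamma\ell$. All other coordinates of the block are at most $-\gamma\ell$, and they stay negative during the descent. Each visit to $k$ while it is active subtracts $|u|G_{kk}/E_i$.

Call a move *bad* if its starting value $z_k$ satisfies
$$\big|z_k-e|u|G_{kk}/E_i\big|\le2\theta\quad\text{for some }e\in\{1,\dots,E_i\}.$$
Given the past, $|u|$ is uniform in $[h/2,h]$, so this has probability $O^*(\theta/h)$. With probability $1-O^*(\theta/h^2)$, no move is bad.

In that case errors alone never change the sign of $z_k$, and its first negative value is at most $-\theta$. Throughout the descent,
$$z_k^+=G_{kk}(t-\tau_k)^++O^*(\delta/h).$$
Moreover, $z_k$ has become negative by the time the clock reaches $\tau_k-\ell$. A dead block changes only through errors, whose total is $O^*(\delta/h)<\theta<\Delta$. So no dead block revives. ∎

**Lemma 4 (One probe isolates one sample).** *Suppose that $k$ is not a root and is probed with $\hat\tau_k=\tau_k+O^*(h)$. Then the kink times of the tracked blocks shift by amounts $d_a=O^*(s)$. Let $H^\pm$ be the decrease of their profile at $t_k\pm2\ell$, where $|t_k-\tau_k^0|\le5\ell/4$. There is $v$ with $s/(3N)\le|v|\le s$ such that, up to errors $O^*(\delta)$,*
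$$H^+=vA_k,\qquad H^-=vB_k^2/A_k, \tag{9}$$
$$B_ad_a=vG_{ak}+\sum_{k<c<a}G_{ac}d_c\qquad(a>k). \tag{10}$$

*Proof.* Let $t_*$ be the clock after the probe. Then
$$\alpha:=t_*-\tau_k=s/(2N)+O^*(h).$$
All tracked points other than $k$ have $|z_a|\ge\gamma\ell$, so they keep their signs.

During the probe, the column $G_{\cdot k}$ is added with some total weight $\nu$. This weight is a multiple of $s/E_i$, so $\nu\in\{0\}\cup[s/N,s]$ whatever the batch order. On the ideal path the weight would be $\alpha$. Thus $v=\alpha-\nu$ has the stated size, and the new state is
$$Z(t_*,\tau)-vG_{\cdot k}+O(\delta).$$
Its $k$-th coordinate is $\alpha B_k+\nu G_{kk}+O(\delta)>0$. By Lemma 1, its kink times $\tau'=\tau+d$ satisfy $d=O^*(s)$ and $\tau_k'<t_*$.

If $t$ is not between $\tau_c$ and $\tau_c'$, then $\max(t,\tau_c')-\max(t,\tau_c)=d_c\mathbf 1[t<\tau_c]$. For $t$ outside all these intervals, (4) therefore gives
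$$Z(t,\tau')-Z(t,\tau)=-vG_{\cdot k}+\sum_cG_{\cdot c}\,d_c\big(\mathbf 1[t<\tau_c]-\mathbf 1[t_*<\tau_c]\big)+O(\delta).$$
We use this identity four times.

- Take row $k$ at $t=t_*$. Since $Z_k(t_*,\tau)=A_k(t_*-\tau_k)$, and likewise for $\tau'$, we get $d_k=vG_{kk}/A_k+O^*(\delta)$.
- Sum the rows $a\le k$ at $t_k+2\ell$. This gives $H^+=vA_k+O^*(\delta)$.
- Sum the rows $a<k$ at $t_k-2\ell$. This gives $H^-=(v-d_k)B_k+O^*(\delta)$, which completes (9).
- Take row $a>k$ at $t=\tau_a^0-\ell$, where $Z_a(t,\tau)=B_a(t-\tau_a)$. This gives (10). ∎

**Lemma 5 (Wide networks).** *Consider a client of type (b) with width $M\ge N^C$, for sufficiently large $C=C(L)$. With probability at least $1-N^{-4}$, the following statements hold.*

1. *Let $1\le R\le M^{1/7}$. For all $\phi,\phi'$ within distance $R$ of initialization, all training points $x,x'$, and all output coordinates $q,q'$,*
$$\langle\nabla z_q(\phi;x),\nabla z_{q'}(\phi';x')\rangle=\mathbf 1[q=q']\,\Theta(x,x')+O(RM^{-1/7}).$$
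*Either gate value may be used at a zero preactivation.*
2. *The initial Gram matrix of the last hidden layer has diagonal entries in $[1/4,4]$ and least eigenvalue at least $N^{-10}$.*

*Proof.* Each event used below fails with probability $N^{O(1)}/M$. Write $g^l=W^lx^{l-1}$. Gaussian and Bernstein bounds, applied layer by layer, give the following at initialization:

- $\|W^l\|\le3\sqrt M$ for $l\ge2$, and $|z_q|=O(\sqrt{\log M})$;
- the Gram matrix of layer $l$ is entrywise within $O(M^{-1/7})$ of $\Sigma^l$;
- only $O(M^{2/3})$ entries of each hidden $g^l$ have magnitude at most $M^{-1/3}$.

Let $\beta^l=\partial z_q/\partial g^l$ and $v^l=(W^{l+1})^\top\beta^{l+1}$. Then $\beta^l$ is $\sqrt{2/M}\,v^l$ multiplied by the gates, so $\|\beta^l\|=O(1)$.

Let $P_\perp$ project onto $(x^l)^\perp$. Homogeneity gives $\langle g^{l+1},\beta^{l+1}\rangle=z_q$, and hence
$$v^l=z_q\,x^l/\|x^l\|^2+(W^{l+1}P_\perp)^\top\beta^{l+1}.$$
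Given the earlier layers, $W^{l+1}P_\perp$ is independent of $\beta^{l+1}$. So $\|v^l\|_\infty=O(\sqrt{\log M})$.

Now move the weights by at most $R$. By forward induction, each $g^l$ changes by $O(R)$ and each $x^l$ by $O(R/\sqrt M)$. Hence $O(R^2M^{2/3})$ gates change. By backward induction, each $\beta^l$ changes by $O(RM^{-1/6}\sqrt{\log M})$. The same bound holds for the gradient blocks $\beta^l(x^{l-1})^\top$. It remains to prove statement 1 at initialization.

For $q=q'$ we use Theorem 3.1 of Arora et al. (2019). At fixed depth and for inputs of norm at most one, it states that width $\Omega(\epsilon^{-4}\log(1/\epsilon'))$ gives kernel error $O(\epsilon)$ with probability $1-\epsilon'$. Take $\epsilon=M^{-1/7}$ and $\epsilon'=1/M$.

For $q\ne q'$, condition on everything except row $q'$ of the last matrix. The inner product is then a centred Gaussian. Its standard deviation is $O(M^{-1/2})$, because the Jacobian of the last hidden layer has norm $O(M^{-1/2})$ and $\|\nabla z_q\|=O(1)$.

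For statement 2, note that $\mathsf k''(\rho)=1/(\pi\sqrt{1-\rho^2})$. So all Taylor coefficients of $\mathsf k$ are nonnegative. The linear one is $1/2$, and that of $\rho^{2j}$ is at least $1/(8\pi j^3)$ for $j\ge1$.

The input Gram matrix has off-diagonal entries in $[0,1-1/(2N^2)]$. For $j=N^3$, its entrywise $2j$-th power is therefore at least $I/2$. The Schur product theorem gives
$$\Sigma^{L_i}\succeq2^{1-L_i}\Sigma^1\succeq 2^{-L}(8\pi N^9)^{-1}I .$$
The entrywise concentration above finishes the proof. ∎

In the next lemma, $G$ has blocks $2N^{-5}\kappa_i\Theta_i$. Since $\kappa_i\in[N^{-3},N^3]$, their entries lie in $[N^{-9},1]$.

**Lemma 6 (Random initialization separates kinks).** *Condition on hidden layers satisfying statement 2 of Lemma 5. For sufficiently large $C$, the initial state of any fixed embedding coordinate is $N^{-C}$-regular with probability at least $1-N^{-3}$.*

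*Proof.* Put $\Delta=N^{-C}$. Here $O^*$ hides powers of $N$ that do not depend on $C$. The blocks of $z$ are independent centred Gaussian vectors. Except with probability $2N^{-7}+O^*(\sqrt\Delta)$, every $|z_a|$ lies between $n\sqrt\Delta$ and $4\sqrt{\log N}$ times its standard deviation. We intersect all events below with this one.

By Lemma 1, $\sqrt\Delta\le|\tau_a|\le O^*(1)$ in live blocks. It remains to bound the probability that a given pair satisfies $|\tau_a-\tau_b|\le\Delta$. Such kink times have the same sign, and we may assume $|\tau_b|\le|\tau_a|$.

*Different blocks.* Write the block of $a$ as a linear image of a standard Gaussian vector $g$ of dimension at most $n$. Kink times are positively homogeneous in $g$. Given $g/\|g\|$ and the block of $b$, the event confines $\log\|g\|$ to an interval of length $O(\sqrt\Delta)$. The density of $\log\|g\|$ is $O(\sqrt n)$, so the probability is $O^*(\sqrt\Delta)$.

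*One block of type (b).* Between times $0$ and $\tau_b$, point $a$ is active exactly when $b$ is. Hence $\tau_b$ and the displacement $Z(\tau_b,\tau)-z$ are determined by $(z_c)_{c\ne a}$. Since $|Z_a(\tau_b,\tau)|\le n\Delta$, these coordinates confine $z_a$ to an interval of length $2n\Delta$. Its conditional variance is at least $N^{-10}$, so the probability is $O^*(\Delta)$.

*One block of type (a).* The covariance may now be singular, so we compare volumes. Put $\xi_c=(\psi_i(x_c),1)$. Rescale the weights, the clock and $\Delta$ by polynomial factors, so that $z_c=\langle\xi_c,w\rangle$ with $w$ standard Gaussian and $G_{ac}=\langle\xi_a,\xi_c\rangle\in[3/4,5/4]$. For live $w$ with $\min\tau<t$, define
$$\Phi_t(w)=w+\sum_c\xi_c\big[\max(t,\tau_c)-\max(0,\tau_c)\big].$$
Then $\langle\xi_c,\Phi_t(w)\rangle=Z_c(t,\tau)$. By Lemma 1, $\Phi_t(w)$ determines $\tau$, so $\Phi_t$ is injective.

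Fix the order of $0$, $t$ and the kinks, breaking ties by index. Suppose the path is $w_0+tg$ before crossing kink $c$ and $w_1+tg'$ afterwards. Then
$$w_1=w_0+(g'-g)\,\frac{\langle\xi_c,w_0\rangle}{\langle\xi_c,g\rangle}.$$
This linear map has determinant $\langle\xi_c,g'\rangle/\langle\xi_c,g\rangle=(A_c/B_c)^{\pm1}$. The root is not crossed, and a point with $j\ge1$ predecessors in its block has $A_c/B_c\le1+2/j$. So $\Phi_t$ is piecewise affine, with determinant at least
$$\prod_{j=1}^{n-1}(1+2/j)^{-1}\ge n^{-2}.$$

Next let $t$ lie between $0$ and $\tau_b$, and put $Y=5\sqrt{\log N}\ge\|z\|_\infty$. Let $S$ be the active set along the path. Since $Z_b$ has slope at least $3|S|/4$ and does not cross zero, $\big|\int_0^t|S|\big|\le4Y/3$. Hence all $|Z_c|\le3Y$ along the path. The derivative of $\|\Phi_t(w)\|^2$ is $2\sum_{c\in S}Z_c$, so
$$\|\Phi_t(w)\|^2\le\|w\|^2+8Y^2 .$$
The Gaussian density at $w$ is thus at most $e^{4Y^2}=N^{100}$ times the density at $\Phi_t(w)$.

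Finally, choose $t\in\Delta\mathbb Z$ between $0$ and $\tau_b$ with $0<|t-\tau_b|\le\Delta$. Then $\Phi_t(w)$ lies in
$$\{w':|\langle\xi_a,w'\rangle|\le3n\Delta,\ |\langle\xi_b,w'\rangle|\le3n\Delta\}.$$
The Gram determinant of $\xi_a,\xi_b$ is at least $\|\psi_i(x_a)-\psi_i(x_b)\|^2\ge N^{-2}$. So this set has Gaussian measure $O^*(\Delta^2)$. By change of variables, each value of $t$ contributes probability $O^*(\Delta^2)$. There are $O^*(1/\Delta)$ values, for a total of $O^*(\Delta)$.

A union bound over pairs completes the proof. ∎

### Completing the Proof of Theorem 1

Work on the event of Lemma 3, which has probability at least $1-1/N$. We prove (I) and the correctness of the stages together, by induction on the moves.

*The invariant.* By Lemmas 2 and 4, all walks and probes so far have changed the kink times by $O^*(h+s)<\ell/4$. So (I) persists. Between consecutive probes, the kink times change by only $O^*(h)$.

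*Detection.* Suppose that the points above $k$ have been processed. By (5), the second difference of the profile at $t$ is
$$\sum_cJ_c\,(\ell-|t-\tau_c|)^+ .$$
It vanishes at distance at least $\ell$ from all kinks. It is at least $\gamma\ell/2$ at the grid point nearest to $\tau_k$. Readings have error $O^*(h)$ by Lemmas 2 and 3, and the descent starts below the processed kinks. Hence Step 1 stops with $|t_k-\tau_k^0|\le5\ell/4$.

Kink $k$ then stays within $3\ell/2$ of $t_k$, and its window contains no other kink. While its block is live, surveys give its position and slope jumps within $O^*(h)$. The first descent does so too, and (6) yields the correct label.

*Closing.* During the stage, the clock stays above $\tau_k^0-5\ell$. Blocks with lower roots therefore remain tracked. If $k$ is a root, Lemma 3 shows that exactly the kinks of its block disappear, and Step 4 identifies that block. Otherwise every open kink persists and Lemma 4 applies to the probe. This completes the induction.

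*Decoding.* For a non-root $k$ we have $\gamma\le B_k\le A_k\le n$. The quantities $J_k$, $H^\pm$ and $d_a$ are measured within $O^*(h)$. Following (9), compute
$$\hat\rho=\sqrt{\hat H^-/\hat H^+},\qquad \hat A_k=\frac{\hat J_k}{1+\hat\rho},\qquad \hat B_k=\hat\rho\,\hat A_k,\qquad \hat v=\frac{\hat H^+}{\hat A_k}.$$
Since $|v|\ge s/(3N)$, these estimate $B_k/A_k$, $A_k$, $B_k$ and $v$ with relative error $O^*(h/s)$.

Fix a block and index matrices by its non-root points. Let $\Gamma$ be unit lower triangular, with $\Gamma_{ak}=d_a/v$ for $a>k$, taken from the probe at $k$. We know $\Gamma$ within $O^*(h/s)$. Let $\Pi_{ac}=G_{ac}/B_a$ for $c<a$, and $\Pi_{ac}=0$ otherwise. Equation (10) says that
$$(I-\Pi)\,\Gamma=I+O^*(\delta/s).$$
The matrix $\Pi$ is nonnegative with row sums at most one, so $\|I-\Pi\|_\infty\le2$. Hence $(I-\Pi)\hat\Gamma=I+O^*(h/s)$, and a Neumann series gives
$$\hat\Gamma^{-1}=I-\Pi+O^*(h/s).$$
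If $o$ is the root, all entries of the block now follow from
$$G_{ac}=B_a\Pi_{ac}\ \ (o<c<a),\qquad G_{ao}=B_a\Big(1-\sum_c\Pi_{ac}\Big),$$
$$G_{aa}=A_a-B_a,\qquad G_{oo}=J_o .$$
The error is $O^*(h/s)\le1/N$. ∎

### Completing the Proof of Theorem 2 and Corollary 1

Let $G$ have blocks $2N^{-5}\kappa_i\Theta_i$. Work on the events of Assumption 3, of Lemma 5 for all deep clients, and of Lemma 6 for all coordinates.

On each attacked coordinate, run an independent copy of Theorem 1 with $N$ replaced by a sufficiently large fixed power of $N$. Each copy then has accuracy $N^{-9}$ and failure probability at most $N^{-3}$. This fixes a polynomial number of moves and an inverse-polynomial tolerance $\delta$. Neither depends on $\eta$ or on the widths.

A move $u$ on coordinate $q$ takes two rounds. The first has zero offset, and the second has $U_q=u/(\eta N^5)$. The idle round lets a dishonest client see its previous reading before it commits to the next move. The readings are $n^{(j)}\bar C_q^{(j)}$.

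By (1), the offset contributes exactly
$$\frac u{E_i}\cdot2N^{-5}\kappa_i\sum_{x\in\mathcal B:\ z_q(x)>0}\nabla z_q(\phi_i;x) \tag{11}$$
to an SGD step. As long as $\|\nabla z_q\|=O(1)$, all these terms together move the parameters by at most some $R_0=N^{O(1)}$.

Put $R=R_0+1$, and take the widths large enough that Lemma 5 applies with this radius. Within distance $R$ of initialization, we have $\|\nabla z_q\|=O(1)$. The honest embeddings, their averages and all remaining gradient terms are $N^{O(1)}$ there. The remaining terms thus move the parameters by $\eta N^{O(1)}\le1$ in total. By induction, all parameters stay within distance $R$.

For type (a), the gradient inner products equal $\mathbf 1[q=q']\Theta_i$ exactly. For type (b), integrate Lemma 5 along each SGD step. In both cases (11) produces the update (3). The total error from all other sources is at most
$$N^{O(1)}\Big(\eta+\max_iM_i^{-1/7}\Big)\le\delta$$
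for large $C$. So Theorem 1 applies. The matrix $\hat\Theta=N^5\hat G/2$ has the stated accuracy because $\kappa_i\ge N^{-3}$.

Given the hidden layers, a client is initially live on each coordinate with probability at least $1/2$, independently across coordinates. Some client is therefore missed with probability at most $m2^{-r}$. The other failure probabilities sum to at most $2/N$. This proves Theorem 2.

For Corollary 1, run the same proof with accuracy $N^{-C'}$ for a large constant $C'$. For type (a), divide by $\kappa_i$ and subtract $1$. For type (b), fix the scale using $\Theta_i(x,x)=L_i+1$ and invert (7), whose slope is at least $2^{-L}$. This gives the Gram matrix $X$ of the points within $O(N^{-C'})$.

Project the estimate onto the positive semidefinite cone to obtain $\hat X$. The inequality of Powers and Størmer (1970) states that $\|\hat X^{1/2}-X^{1/2}\|_F^2$ is at most the trace norm of $\hat X-X$. The columns of $X^{1/2}$ are an isometric copy of the points, which proves the first claim. For the second, the inner products with the known points give a linear system for each unknown point. Its pseudoinverse has norm at most $N$. ∎

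### Completing the Proof of Theorem 3

Replace a client's inputs $x$ by $Qx$, with $Q$ orthogonal, and replace its initial matrix $W$ by $WQ^\top$. The law of the initialization is unchanged. Every gradient with respect to $W$ has the form $\sum_ag_ax_a^\top$, so it is also multiplied by $Q^\top$. By induction, all preactivations, other parameters and messages coincide in the two runs. This proves statement 1. Predictions on correspondingly rotated test points coincide too.

For statement 2, put $\alpha=\|\mu\|/\sqrt d$. We may assume $n_1\alpha^2\le1$, since otherwise the bound is negative. Draw $\varepsilon$ uniformly from $\{\pm1\}^d$, and rotate only this client's training and test data so that $\mu$ becomes $\alpha\varepsilon$. Its expected error is unchanged. The other clients' data are independent of $\varepsilon$. So the error is at least the Bayes error of a learner who sees only the $n_1$ local samples.

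Let $S=\sum_ay_ax_a$. Given the samples, the signs $\varepsilon_l$ are independent with means $t_l=\tanh(\alpha S_l)$, and
$$\mathbb E\,t_l^2\le\alpha^2(n_1+n_1^2\alpha^2)\le2n_1\alpha^2 .$$
Given also the test label $\pm1$, the test coordinates are independent with densities
$$\pi_0(x)\,(1\pm t_l\tanh\alpha x),$$
where $\pi_0$ is the equal mixture of $\mathcal N(\alpha,1)$ and $\mathcal N(-\alpha,1)$. The Hellinger affinity of these two densities is
$$\mathbb E_{\pi_0}\sqrt{1-t_l^2\tanh^2\alpha x}\ \ge\ 1-t_l^2\alpha^2(1+\alpha^2)\ \ge\ 1-2\alpha^2t_l^2 .$$

Affinities multiply over coordinates, and total variation is at most $\sqrt{2(1-\text{affinity})}$. By Jensen's inequality, the expected total variation between the two test laws is at most $\sqrt{8dn_1\alpha^4}$. The Bayes error is therefore at least
$$\tfrac12\Big(1-\sqrt{8dn_1\alpha^4}\Big)=\tfrac12-\|\mu\|^2\sqrt{2n_1/d}.\qquad∎$$
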